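\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\SO}{\mathcal{SO}(3)}

\title{\LARGE \bf
The Least Worst-Case Heading Error of an Axisymmetric Quadrotor That Tracks Position Exactly with Limited Yaw Torque
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attitude controllers that decouple the thrust direction from yaw keep yaw errors out of the position loop. The reverse coupling remains: moving the thrust direction turns the heading, and a weak yaw actuator cannot cancel this. We determine exactly how large the resulting error must be. We consider an axisymmetric quadrotor with limited yaw torque and unlimited roll and pitch torques. It must track exactly every smooth position reference that obeys a jerk bound and keeps the thrust vector in a given envelope, which may be any open connected set on which a heading can be defined continuously. We minimize the worst-case heading error jointly over all such definitions and all yaw controllers. For a constant heading command, an undamped yaw axis with acceleration limit $\beta$, and a preview time $P\geq0$, the minimum is $\min\{\pi,[\Lambda^2+(\Lambda-\beta P)_+^2]/(2\beta)\}$, where $\Lambda$ is an isoperimetric constant of the envelope and the jerk bound. The exact value is also found with linear damping, delay and moving heading commands. One definition of heading is optimal in all these cases, and a linear averaging filter is optimal among all controllers. For conical envelopes about the vertical, the heading defined by parallel transport is an optimal one.
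\end{abstract}

\section{Introduction}
\label{sec:introduction}

A quadrotor accelerates by pointing its thrust. Its controller is therefore usually a cascade, in which a position loop selects the thrust vector and an attitude loop realizes it while following a heading command~\cite{Lee2010}. The two tasks of the attitude loop are served by very unequal actuators, since the torque available about the thrust axis is much smaller than the roll and pitch torques.

Many attitude laws give priority to the thrust direction for this reason, see, e.g.,~\cite{Markdahl2017,Mueller2018,Brescianini2020} and the comparison in~\cite{Spitzer2020}. Kooijman, Schoellig and Antunes~\cite{Kooijman2019} separate the two tasks by working on $\mathcal{S}^2\times\mathcal{S}^1$. They measure the heading from a frame that is parallel transported from hover, and they regard this as a more natural definition than earlier ones. The same frame arises from the Hopf fibration in~\cite{Watterson2020}. Global position and heading tracking with saturated inputs is studied in~\cite{Martins2026}.

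However, these results do not say what happens to the heading when the position reference asks for more yaw torque than the vehicle has. This is the situation of the slow quadrotors that motivate~\cite{Kooijman2019}. The sphere is curved, so a motion of the thrust direction turns the heading in whatever way the latter is defined, and the yaw actuator has to undo this rotation. It is then natural to ask how much heading error is unavoidable, which controller attains it, and which definition of heading makes it smallest.

In this paper we answer the three questions for an axisymmetric vehicle whose roll and pitch torques are not limited. The vehicle must track exactly all smooth position references that obey a jerk bound and keep the thrust vector in an open connected envelope. The designer may choose any continuous assignment of a zero-heading attitude to each thrust vector, provided one exists, and any yaw controller that sees the reference $P$ seconds ahead. For $P\geq0$, a constant heading command, no damping and a yaw acceleration limit $\beta$, we prove that the least worst-case heading error is
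\begin{equation}\label{eq:intro}
E^*=\min\left\{\pi,\ \frac{\Lambda^2+(\Lambda-\beta P)_+^2}{2\beta}\right\},
\end{equation}
where $x_+:=\max\{x,0\}$. For a simply connected envelope, $\Lambda$ is the largest mean rate at which a periodic thrust motion can sweep solid angle. Thus preview can at best halve the error, and preview beyond $\Lambda/\beta$ is useless. Theorem~\ref{th:main} also covers linear damping, delay and moving heading commands.

We then compute $\Lambda$ under a Euclidean jerk bound for all rotationally symmetric envelopes. If such an envelope contains hover and its axis is vertical, the definition of~\cite{Kooijman2019} is optimal. If the envelope only limits the downward acceleration, we also bound the error from both sides when the snap is limited, in the case without preview, damping or heading commands.

Several ingredients have precedents. The transported frame is Listing's law of eye movement, whose optimality properties have been studied since Helmholtz~\cite{Hepp1990}. Choosing such a frame is an instance of repeatable inverse kinematics~\cite{Baker1988,Roberts1992}. Our Lemma~\ref{lem:gauge} is a version of the action potential construction for Ma\~n\'e's critical value~\cite{Contreras1998}. Its link with the Cheeger constant is the continuous max-flow min-cut theorem~\cite{Strang1983,Grieser2005}, see also~\cite{Burns2002}. In the undamped scalar problem of Section~\ref{sec:scalar}, the case of unlimited preview belongs to classical approximation theory~\cite{Korneichuk1991}, and the case of no preview is a standard tracking game of the kind used in~\cite{Herbert2017}. Averaging filters are common in trajectory generation~\cite{Biagiotti2012}. To our knowledge, the new results are the exact reduction of the joint design problem to the scalar one, the solution of the latter for every preview and damping, and the resulting performance limit. The reduction averages a controller over shifts along a closed curve, in the spirit of the averaging over time shifts in~\cite{Shamma1991}.

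Section~\ref{sec:problem} states the problem and Section~\ref{sec:inner} solves it. Section~\ref{sec:outer} treats specific envelopes and gives a feedback implementation. Section~\ref{sec:examples} contains examples and a comparison with the Euler yaw angle, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}
\label{sec:problem}

Let $e_1,e_2,e_3$ be the world axes, with $e_3$ along gravity. Denote the position, velocity, attitude and body angular velocity by $p$, $v$, $R=[r_1\ r_2\ r_3]\in\SO$ and $\omega$. With $S(a)x=a\times x$, the model is
\begin{equation}\label{eq:model}
\begin{aligned}
\dot p&=v, & m\dot v&=mge_3-Tr_3,\\
\dot R&=RS(\omega), & \mathcal{I}\dot\omega&=-S(\omega)\mathcal{I}\omega+\tau-\kappa I_3\omega_3e_3,
\end{aligned}
\end{equation}
where $T>0$ is the total thrust, $\kappa\geq0$ is a yaw damping coefficient, and $\mathcal{I}=\mathrm{diag}(I_1,I_1,I_3)$. The torques $\tau_1,\tau_2$ are free, and $|\tau_3|\leq I_3\beta$ with $\beta>0$. The gyroscopic term has no third component, so the torque limit reads
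\begin{equation}\label{eq:limit}
|\dot\omega_3+\kappa\omega_3|\leq\beta .
\end{equation}
We write $Z(a):=\exp(aS(e_3))$ and $Y(a):=\exp(aS(e_2))$.

\subsection{Reference trajectories}

A position reference $\bar p$ determines the vector $b:=ge_3-\ddot{\bar p}$, which we call the thrust vector. If $p$ and $v$ start on the reference, then $p\equiv\bar p$ if and only if
\begin{equation}\label{eq:exact}
T=m\|b\|,\qquad r_3=b/\|b\| .
\end{equation}
Fix an open connected \emph{envelope} $\B\subset\R^3\setminus\{0\}$, a point $b_0\in\B$, a norm $N$ on $\R^3$ and a number $\mu\geq0$. A \emph{reference} is a $C^\infty$ pair $(b,\bar\psi):\R\to\B\times\R$ that equals $(b_0,0)$ for $t\leq0$ and satisfies
\begin{equation}\label{eq:class}
N(\dot b)\leq1,\qquad|\dot{\bar\psi}|\leq\mu .
\end{equation}
Here $\bar\psi$ is the heading command. The choice $N=\|\cdot\|/j$ limits the jerk to $j$, and a weighted maximum norm limits it axis by axis. Position and velocity are not restricted.

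Along a Lipschitz curve $b(t)$ in $\B$, with $r_3=b/\|b\|$, a \emph{parallel frame} is a solution $Q(t)\in\SO$ of
\begin{equation}\label{eq:parallel}
\dot Q=S(r_3\times\dot r_3)Q
\end{equation}
with $Qe_3=r_3$ at one time, and hence at all times. Its angular velocity has no component along $r_3$. The attitudes that satisfy~\eqref{eq:exact} are therefore
\begin{equation}\label{eq:y}
R=QZ(y),\qquad\text{with }\omega_3=\dot y .
\end{equation}
Let $\Y$ be the set of $C^1$ functions $y:[0,\infty)\to\R$ with $\dot y$ locally absolutely continuous and $|\ddot y+\kappa\dot y|\leq\beta$ almost everywhere. For each reference, the motions of~\eqref{eq:model} that track the position exactly and obey~\eqref{eq:limit} are precisely those given by~\eqref{eq:y} with $y\in\Y$. The required $\tau_1,\tau_2$ are read off from~\eqref{eq:model}.

\subsection{Heading tracking problem}

A heading needs a zero. A \emph{convention} is a continuous map $C:\B\to\SO$ with $C(b)e_3=b/\|b\|$. The heading $\psi$ is then defined modulo $2\pi$ by $R=C(b)Z(\psi)$. We assume that $\B$ admits a convention. This holds whenever $\B$ misses a ray from the origin, and it fails if $\B$ contains a sphere centered at the origin.

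Along a reference, normalize $Q(0)=C(b_0)$ and write $C(b(t))=Q(t)Z(\eta(t))$, with $\eta$ continuous and $\eta(0)=0$. By~\eqref{eq:y},
\begin{equation}\label{eq:error}
\psi-\bar\psi=y-(\eta+\bar\psi)\pmod{2\pi}.
\end{equation}
A \emph{controller with preview} $P\in\R\cup\{\infty\}$ is any map from references to $\Y$ such that $y(t)$ depends only on the reference on $(-\infty,t+P]$. A negative $P$ models a delay in the yaw channel. The \emph{error} of a controller is the supremum of $\mathrm{dist}(\psi(t)-\bar\psi(t),2\pi\mathbb{Z})$ over all references and all $t\geq0$. Let $E(C)$ be the infimum of the error over all controllers with preview $P$. We wish to find
\begin{equation}\label{eq:problem}
E^*:=\inf_CE(C)\in[0,\pi].
\end{equation}
The value $E^*=\pi$ means that no nontrivial error bound can be guaranteed.

\begin{remark}
No regularity is required of a controller, so nonlinear, hybrid and predictive laws are all included. A controller may even choose the initial yaw state. The optimal one found below simply starts from rest when the first motion of the reference enters its preview window.
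\end{remark}

\section{Optimal heading tracking}
\label{sec:inner}

In Section~\ref{sec:gauge} we construct a convention and the constant $\Lambda$. Section~\ref{sec:reduction} reduces~\eqref{eq:problem} to a scalar tracking problem, which is solved in Section~\ref{sec:scalar}. Section~\ref{sec:main} assembles the main result.

\subsection{Parameterization of the heading}\label{sec:gauge}

A \emph{path} is a Lipschitz map $\gamma$ from a compact interval to $\B$, and its length is $L(\gamma):=\int N(\dot\gamma)$. Write $C(\gamma)=QZ(\eta)$, with $Q$ parallel and $\eta$ continuous. The \emph{twist} $H_C(\gamma)$ is the increment of $\eta$ along $\gamma$. It does not depend on the choice of $Q$ or on the parameterization, it adds under concatenation, and it changes sign under reversal. For continuous $f:\B\to\R$, the convention $C_f:=CZ(f)$ satisfies
\begin{equation}\label{eq:gauge}
H_{C_f}(\gamma)=H_C(\gamma)+f(b')-f(b)
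\end{equation}
on paths from $b$ to $b'$. Taking suprema over nonconstant paths, define
\begin{equation*}
K(C):=\sup_{\gamma}\frac{|H_C(\gamma)|}{L(\gamma)},\qquad
K^\circ(C):=\sup_{\gamma\text{ closed}}\frac{|H_C(\gamma)|}{L(\gamma)},
\end{equation*}
and
\begin{equation}\label{eq:Lambda}
\Lambda:=\inf_CK^\circ(C).
\end{equation}
Thus $K(C)$ is the peak rate at which the reference can turn the zero of the heading, and $K^\circ(C)$ is the largest rate that it can sustain periodically. By the Gauss--Bonnet theorem, the twist of a small simple loop on a sphere $\|b\|=\text{const}$ is, up to sign, the solid angle that it encloses. Hence $\Lambda>0$.

\begin{lemma}\label{lem:gauge}
If $\Lambda<\infty$, there is a convention $C^*$ with $K(C^*)=\Lambda$.
\end{lemma}

\begin{proof}
Let $C$ satisfy $k:=K^\circ(C)<\infty$, and put
\begin{equation}\label{eq:potential}
f(b):=\inf\{kL(\gamma)-H_C(\gamma)\mid\gamma\text{ joins }b_0\text{ to }b\}.
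\end{equation}
Closing $\gamma$ with a fixed path $\gamma_b$ from $b$ to $b_0$ gives $kL(\gamma)-H_C(\gamma)\geq H_C(\gamma_b)-kL(\gamma_b)$, so $f$ is finite. For a path $\gamma$ from $b$ to $b'$, concatenation gives $f(b')\leq f(b)+kL(\gamma)-H_C(\gamma)$. Applying this also to the reversed path yields
\begin{equation*}
|H_C(\gamma)+f(b')-f(b)|\leq kL(\gamma).
\end{equation*}
The twist of the segment from $b$ to $b'$ tends to zero as $b'\to b$, so $f$ is continuous. By~\eqref{eq:gauge}, $K(C_f)\leq K^\circ(C)$.

Consequently there are conventions $C^{(n)}$ with $K(C^{(n)})\to\Lambda$. Writing $C^{(n)}=QZ(\eta_n)$ along segments shows that they are locally Lipschitz, uniformly in $n$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a convention $C^*$. The twist of each path converges as well, so $K(C^*)\leq\Lambda\leq K^\circ(C^*)\leq K(C^*)$.
\end{proof}

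\subsection{Reduction to a scalar problem}\label{sec:reduction}

Equation~\eqref{eq:error} suggests the following problem. A \emph{target of speed} $A>0$ is an $A$-Lipschitz function $z:\R\to\R$ that vanishes for $t\leq0$. A scalar controller with preview $P$ maps each such target to some $y\in\Y$, with $y(t)$ depending only on $z$ on $(-\infty,t+P]$. Let
\begin{equation*}
\E(A):=\inf_{\text{controllers}}\ \sup_{z}\ \sup_{t\geq0}|y(t)-z(t)|,
\end{equation*}
and $\E(\infty):=\infty$. The function $\E$ is nondecreasing.

The signals $\eta$ that a given convention produces are in general only some of the Lipschitz functions. One might hope to exploit this by distributing the twist unevenly over the envelope. The lower bound in the next result rules this out, and it uses very little about the actuator.

\begin{theorem}\label{th:reduction}
For every convention $C$ and every $A$ with $0<A<K^\circ(C)+\mu$,
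\begin{equation}\label{eq:reduction}
\min\{\pi,\E(A)\}\leq E(C)\leq\min\{\pi,\E(K(C)+\mu)\}.
\end{equation}
This remains true if $\Y$ is replaced by any nonempty convex set of continuous functions that is invariant under adding constants and under the shifts $y\mapsto y(t_a+\cdot)$, $t_a\geq0$.
\end{theorem}

\begin{proof}
If $K(C)<\infty$, then $z=\eta+\bar\psi$ is a target of speed $K(C)+\mu$ that depends causally on the reference. Applying a scalar controller to it gives the upper bound.

For the lower bound, take a controller with error $E<\pi$. By continuity, $y-\eta-\bar\psi$ stays in a single interval $[-E,E]+2\pi l$, and the integer $l$ is determined by $y(0)$. Subtracting $2\pi l$ from $y$ preserves the preview, so we may assume that
\begin{equation}\label{eq:lift}
|y-\eta-\bar\psi|\leq E\quad\text{for all references and }t\geq0 .
\end{equation}

Choose a closed path whose ratio of twist to length is nonnegative and exceeds $A-\mu$. Parameterize it by length, extend it periodically and mollify it. Mollification preserves $N(\dot\gamma)\leq1$. The mollified curves converge uniformly and their derivatives converge in $L^1$ over a period, so by~\eqref{eq:parallel} their twists converge. We thus obtain a smooth $\ell$-periodic curve $\gamma$ in $\B$ with $N(\dot\gamma)\leq1$ and twist $k\ell$ per period, where $A_1:=k+\mu>A$. The twist of $\gamma$ between the parameters $0$ and $u$ has the form
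\begin{equation*}
F(u)=ku+q(u),
\end{equation*}
with $q$ continuous and $\ell$-periodic.

Let $\chi$ be a smooth probability density with compact support in $(0,\infty)$ and mean $d$. For a target $z$ of speed $A_1$, put $s:=(\chi*z)/A_1$. Then $s$ is smooth, vanishes for $t\leq0$, depends causally on $z$, and satisfies
\begin{equation}\label{eq:smooth}
|\dot s|\leq1,\qquad|\ddot s|\leq\|\dot\chi\|_{L^1},\qquad|A_1s-z|\leq A_1d .
\end{equation}
Fix $n\geq1$. For $i=0,\dots,n-1$ we build a reference. Up to a common time $t_a$, it has $\bar\psi=0$ and moves $b$ slowly and smoothly from rest at $b_0$ to rest at $\gamma(i\ell/n)$, independently of $z$. For $t\geq0$ it continues with
\begin{equation*}
b(t_a+t)=\gamma\big(i\ell/n+s(t)\big),\qquad\bar\psi(t_a+t)=\mu s(t).
\end{equation*}
This reference satisfies~\eqref{eq:class}. Equation~\eqref{eq:parallel} is invariant under any change of parameter, monotone or not. Hence $\eta(t_a+t)=a_i+F(i\ell/n+s(t))$, with constants $a_i$ that do not depend on $z$.

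Let $y_i$ be the response of the controller to the $i$th reference. Averaging~\eqref{eq:lift} over $i$ gives
\begin{equation*}
\Big|\frac1n\sum_{i}y_i(t_a+t)-a-A_1s(t)-q_n(s(t))\Big|\leq E .
\end{equation*}
Here $a$ is a constant independent of $z$, and
\begin{equation*}
q_n(u):=\frac1n\sum_iq(u+i\ell/n)-\frac1\ell\int_0^\ell q .
\end{equation*}
The function $\frac1n\sum_iy_i(t_a+\cdot)-a$ belongs to $\Y$, and its value at $t$ depends only on $z$ on $(-\infty,t+P]$. It therefore defines a scalar controller with preview $P$, whose error is at most $E+A_1d+\sup|q_n|$. Since $q$ is uniformly continuous, $\sup|q_n|\to0$ as $n\to\infty$. Thus
\begin{equation}\label{eq:quant}
\E(A_1)\leq E+A_1d .
\end{equation}
Letting $d\to0$ gives $\E(A)\leq\E(A_1)\leq E$.
\end{proof}

\subsection{Controlling the scalar system}\label{sec:scalar}

Suppose that $\kappa A\leq\beta$. Starting from the yaw rate $-A$ under full torque, the rate reaches zero at time $P^*$ and reaches $A$ at time $D$, where
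\begin{equation}\label{eq:times}
P^*:=\frac1\kappa\ln\frac{\beta+\kappa A}{\beta},\qquad
D:=\frac1\kappa\ln\frac{\beta+\kappa A}{\beta-\kappa A}.
\end{equation}
For $\kappa=0$ these are $P^*=A/\beta$ and $D=2A/\beta$, and for $\kappa A=\beta$ we have $D=\infty$. The function
\begin{equation*}
w(s):=\frac{\beta+\kappa A}{2A}\,\ee^{-\kappa s},\qquad0\leq s\leq D,
\end{equation*}
is a probability density with median $P^*$. With $\hat P:=\min\{P,P^*\}$, consider the control law
\begin{equation}\label{eq:filter}
y(t)=\int_0^Dw(s)\,z(t+\hat P-s)\,ds .
\end{equation}
Differentiation shows that its torque uses just two values of the target rate:
\begin{equation}\label{eq:torque}
\ddot y+\kappa\dot y=\frac{\beta+\kappa A}{2A}\dot z(t+\hat P)-\frac{\beta-\kappa A}{2A}\dot z(t+\hat P-D),
\end{equation}
where the last term is absent if $D=\infty$. The next result shows that no controller does better.

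\begin{theorem}\label{th:scalar}
If $\kappa A>\beta$, then $\E(A)=\infty$. If $\kappa A\leq\beta$, then for every $P\in\R\cup\{\infty\}$,
\begin{equation}\label{eq:Phi}
\E(A)=\Phi(A):=A\int_0^D|s-\hat P|\,w(s)\,ds,
\end{equation}
and~\eqref{eq:filter} attains this value.
\end{theorem}

\begin{proof}
If $\kappa A>\beta$, every $y\in\Y$ has $\limsup_{t\to\infty}\dot y\leq\beta/\kappa<A$ and cannot follow a ramp of slope $A$. Let $\kappa A\leq\beta$. The right side of~\eqref{eq:torque} is at most $\beta$ in magnitude, so~\eqref{eq:filter} is a controller with preview $P$. Its error is at most $\Phi(A)$ because $z$ is $A$-Lipschitz.

It remains to prove $\E(A)\geq\Phi(A)$. Since $\E$ is nondecreasing and $\Phi$ is continuous, we may assume that $\kappa A<\beta$, so that $D<\infty$. Let first $P\geq0$, and suppose that some controller has error $\Phi(A)-\Delta$ with $\Delta>0$.

Given $t_0>\hat P$, put $t_n:=t_0+nD$. Let $z$ have slope $A$ on $[0,t_0]$ and slope $(-1)^{n+1}A$ on $[t_n,t_{n+1}]$ for $n\geq0$, and let $y$ be the response of the controller. Let $y^*$ be given by~\eqref{eq:filter} for the same $z$, except that the initial ramp is continued to negative times. By~\eqref{eq:torque},
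\begin{equation*}
\ddot y^*+\kappa\dot y^*=(-1)^{n+1}\beta\quad\text{on }J_n:=[t_n-\hat P,\,t_{n+1}-\hat P].
\end{equation*}
Moreover, $\dot y^*(t_0-\hat P)=A$ and $y^*(t_n)=z(t_n)-(-1)^n\Phi(A)$. The difference $x:=y-y^*$ therefore satisfies
\begin{gather}
(-1)^nx(t_n)\geq\Delta,\label{eq:alt}\\
(-1)^n\ee^{\kappa t}\dot x(t)\ \text{ is nondecreasing on }J_n .\label{eq:mono}
\end{gather}
Put $u_n:=(-1)^n\dot x(t_n)$. Using~\eqref{eq:mono} on $J_n$ and on $J_{n+1}$, we get
\begin{equation*}
(-1)^n\dot x(t)\geq
\begin{cases}
u_n\ee^{-\kappa(t-t_n)}, & t\in[t_n,t_{n+1}-\hat P],\\
-u_{n+1}\ee^{\kappa(t_{n+1}-t)}, & t\in[t_{n+1}-\hat P,t_{n+1}].
\end{cases}
\end{equation*}
By~\eqref{eq:alt}, the integral of the left side over $[t_n,t_{n+1}]$ is at most $-2\Delta$. Hence
\begin{equation}\label{eq:recursion}
m_-u_{n+1}\geq m_+u_n+2\Delta,
\end{equation}
where
\begin{equation*}
m_-:=\int_0^{\hat P}\ee^{\kappa(\hat P-s)}ds,\qquad m_+:=\int_{\hat P}^D\ee^{\kappa(\hat P-s)}ds .
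\end{equation*}
Since $P^*$ is the median of $w$, we have $m_+\geq m_-\geq0$, with $m_+=m_->0$ if $\hat P=P^*$.

The sequence $u_n$ is bounded. Indeed, $x$ is bounded, so by the mean value theorem each unit interval contains a point where $|\dot x|\leq2\sup|x|$. The derivative of $\dot x+\kappa x$ is at most $2\beta$ in magnitude, so $\dot x$ is bounded everywhere.

If $P\geq P^*$, then~\eqref{eq:recursion} gives $u_{n+1}\geq u_n+2\Delta/m_-$, a contradiction. If $0\leq P<P^*$, we choose $t_0$ as follows. The response $y^0$ to the unbroken ramp of slope $A$ stays within a bounded distance of it. Hence there is $t_0>P$ with $\dot y^0(t_0-P)\geq A-\Delta/m_+$. The target $z$ agrees with the ramp up to $t_0$, so $y=y^0$ on $[0,t_0-P]$. Thus $\dot x(t_0-P)\geq-\Delta/m_+$, and~\eqref{eq:mono} gives $u_0\geq-\Delta/m_+$. Now~\eqref{eq:recursion} yields $m_-u_1\geq\Delta$. For $P=0$ this is impossible, because $m_-=0$. For $P>0$ it gives $u_1>0$, and then $u_{n+1}\geq u_n+2\Delta/m_-$ for all $n\geq1$, again a contradiction.

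Finally, let $P<0$ and take a controller with error $E$. Then $\tilde y(t):=y(t+|P|)$ defines a controller with preview zero. Its value at $t$ does not change if $z$ is continued after $t$ with slope $A$ or with slope $-A$. Hence $|\tilde y(t)-z(t)|\leq E-A|P|$. The case of zero preview now gives $E\geq A\int_0^D(s+|P|)w(s)\,ds=\Phi(A)$.
\end{proof}

\subsection{Optimal heading control law}\label{sec:main}

The preceding results combine into the solution of~\eqref{eq:problem}.

\begin{theorem}\label{th:main}
Consider the axisymmetric model~\eqref{eq:model},~\eqref{eq:limit} and the references~\eqref{eq:class} in an open connected envelope that admits a convention. Let $P\in\R\cup\{\infty\}$ and $A:=\Lambda+\mu$. If $A=\infty$ or $\kappa A>\beta$, then $E^*=\pi$. Otherwise
\begin{equation}\label{eq:main}
E^*=\min\{\pi,\Phi(A)\},
\end{equation}
and this value is attained by the convention $C^*$ of Lemma~\ref{lem:gauge} together with the law~\eqref{eq:filter} for $z=\eta+\bar\psi$. The convention $C^*$ does not depend on $\beta$, $\kappa$, $\mu$ or $P$. For $\kappa=0$,
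\begin{equation}\label{eq:closed}
\Phi(A)=
\begin{cases}
A^2/\beta+A|P|, & P\leq0,\\
A^2/\beta-AP+\beta P^2/2, & 0\leq P\leq A/\beta,\\
A^2/(2\beta), & P\geq A/\beta .
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Every convention has $K^\circ(C)\geq\Lambda$. Theorem~\ref{th:reduction} therefore gives $E^*\geq\min\{\pi,\E(A')\}$ for all $0<A'<A$. By Theorem~\ref{th:scalar}, $\E$ is left-continuous on $(0,\infty]$, so $E^*\geq\min\{\pi,\E(A)\}$. This proves all the lower bounds. For $C^*$, the signal $\eta+\bar\psi$ is a target of speed $A$, so by~\eqref{eq:error} the law~\eqref{eq:filter} has error at most $\min\{\pi,\Phi(A)\}$. For $\kappa=0$ the density $w$ is uniform on $[0,2A/\beta]$, which gives~\eqref{eq:closed}.
\end{proof}

\begin{remark}
The law~\eqref{eq:filter} has $|\omega_3|\leq A$. An additional yaw rate limit $\lambda\geq A$ thus leaves $E^*$ unchanged. If $\lambda<A$, ramps of slope greater than $\lambda$ cannot be followed, and Theorem~\ref{th:reduction} gives $E^*=\pi$.
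\end{remark}

\begin{remark}\label{rem:asym}
Suppose instead that $\mathcal{I}=\mathrm{diag}(I_1,I_2,I_3)$, that $P\geq0$, and that $\|\dot r_3\|\leq\nu$ along all references. The gyroscopic yaw acceleration is then at most $\beta_g:=|I_1-I_2|\nu^2/(2I_3)$. If $\beta_g<\beta$, it can be cancelled, so $E^*$ lies between the values given by Theorem~\ref{th:main} for the limits $\beta+\beta_g$ and $\beta-\beta_g$.
\end{remark}

\section{Flight envelopes and overall control law}
\label{sec:outer}

The position loop enters Theorem~\ref{th:main} only through $\Lambda$. Section~\ref{sec:envelopes} evaluates this constant, Section~\ref{sec:snap} adds a limit on the snap, and Section~\ref{sec:overall} closes the yaw loop. From now on $N=\|\cdot\|/j$.

\subsection{Flight envelopes}\label{sec:envelopes}

Suppose that $\B$ is invariant under rotations about an axis through the origin. Applying a fixed rotation to both $b$ and $C$ does not change twists, so we may take the axis to be $e_3$. Let $\theta$ and $\alpha$ be the polar angle and azimuth of $b$, and let $\rho=\|b\|\sin\theta$. Off the axis, define for $n\in\mathbb{Z}$
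\begin{equation*}
C_n(b):=Z(\alpha)Y(\theta)Z(-n\alpha),\qquad
\Lambda_n:=j\sup_{\B,\ \rho>0}\frac{|n-\cos\theta|}{\rho}.
\end{equation*}
The third component of the body angular velocity of $C_n$ is
\begin{equation}\label{eq:etadot}
\dot\eta=(\cos\theta-n)\dot\alpha .
\end{equation}
The matrix $C_1$ is the rotation by $\theta$ about $e_3\times r_3$. Its first two columns are the parallel transports of $e_1$ and $e_2$ along the geodesic from $e_3$ to $r_3$, so it is the convention of~\cite{Kooijman2019}. It extends smoothly across the half-axis $\theta=0$, and $C_{-1}$ extends smoothly across $\theta=\pi$. Up to a constant offset, $C_0$ measures the heading from the projection of the axis onto the rotor plane, as in~\cite{Lee2010}.

\begin{proposition}\label{prop:sym}
For a rotationally symmetric envelope, $\Lambda=\min\{\Lambda_{-1},\Lambda_0,\Lambda_1\}$. If this minimum is finite and is attained at $n$, one can take $C^*=C_n$.
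\end{proposition}

\begin{proof}
Off the axis, any convention $C$ equals $C_0Z(\vartheta)$ with $\vartheta$ continuous modulo $2\pi$. Removing a line does not disconnect $\B$, so $\vartheta$ has the same degree $-n$ on all circles about the axis. By~\eqref{eq:etadot}, such a circle has twist $2\pi(\cos\theta-n)$, and its length is $2\pi\rho/j$. Hence $K^\circ(C)\geq\Lambda_n$.

Conversely, let $\Lambda_n<\infty$. Then $\B$ can meet the half-axis $\theta=0$ only if $n=1$, and the half-axis $\theta=\pi$ only if $n=-1$. Thus $C_n$ is a smooth convention on $\B$. From~\eqref{eq:etadot} and $\rho|\dot\alpha|\leq\|\dot b\|$ we get $K(C_n)\leq\Lambda_n$. Finally, $\Lambda_n\geq\Lambda_1$ for $n>1$ and $\Lambda_n\geq\Lambda_{-1}$ for $n<-1$.
\end{proof}

Three cases are of particular interest. In each, $c>0$.

\emph{Limited tilt.} Let $\B=\{\|b\|>c,\ \theta<\Theta\}$ with $\Theta<\pi$. Only $\Lambda_1$ is finite. Since $(1-\cos\theta)/\rho=\tan(\theta/2)/\|b\|$,
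\begin{equation}\label{eq:cone}
\Lambda=(j/c)\tan(\Theta/2),\qquad C^*=C_1 .
\end{equation}

\emph{Limited downward acceleration.} Let $\B=\{b_3>c\}$. With $u=\cos\theta$, we must maximize $\cos^2\theta\tan^2(\theta/2)=u^2(1-u)/(1+u)$ over $u\in(0,1)$. The maximum occurs at $u^2+u=1$, that is, at $u=1/\varphi$ with $\varphi:=(1+\sqrt5)/2$. Therefore
\begin{equation}\label{eq:half}
\Lambda=\varphi^{-5/2}j/c\approx0.3003\,j/c,\qquad C^*=C_1 .
\end{equation}
The extremal circle has radius $\sqrt\varphi\,c$ and a tilt of about $51.8^\circ$. Since $\Lambda$ is monotone in $\B$, the same value holds for every box $\{|b_1|<a,\ |b_2|<a,\ c<b_3<c'\}$ with $a\geq\sqrt\varphi\,c$, as one sees by applying Proposition~\ref{prop:sym} to the inscribed cylinder. Such boxes arise from componentwise saturated position loops like that of~\cite{Kooijman2019}.

\emph{Flips.} Let $\B=\{\|b\|>c,\ |\theta-\pi/2|<\Theta\}$ with $\Theta<\pi/2$, where $\theta$ is now measured from a horizontal flip axis. Then $\Lambda_{\pm1}=(j/c)\tan(\pi/4+\Theta/2)$ exceeds $\Lambda_0$, and
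\begin{equation}\label{eq:belt}
\Lambda=(j/c)\tan\Theta,\qquad C^*=C_0 .
\end{equation}

For cones without symmetry, $\Lambda$ is given by a classical quantity. For a simply connected open set $\Omega\subsetneq\mathcal{S}^2$, let $h(\Omega)$ be its Cheeger constant, the infimum of perimeter over area for closed discs in $\Omega$ bounded by simple geodesic polygons.

\begin{proposition}\label{prop:cheeger}
For such $\Omega$ and $\B=\{\|b\|>c,\ b/\|b\|\in\Omega\}$, we have $\Lambda=j/(c\,h(\Omega))$.
\end{proposition}

\begin{proof}
After a rotation, $-e_3\notin\Omega$. Since $\B$ is simply connected, every convention has the form $C_1Z(f)$ with $f$ real and continuous, so $\Lambda=K^\circ(C_1)$. The twist of $C_1$ depends only on the radial projection of a path to $\Omega$. The spherical length of this projection is at most $jL(\gamma)/c$, and equality is approached on spheres whose radius decreases to $c$. Hence $c\Lambda/j$ is the supremum of $|\oint(1-\cos\theta)\,d\alpha|$ over spherical length, taken over closed curves in $\Omega$.

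By approximation, it suffices to consider geodesic polygons in general position. Such a polygon splits at its crossings into simple polygons, and its ratio does not exceed the largest of theirs. Each simple polygon bounds a disc in $\Omega$, and by Stokes' theorem the absolute value of the integral is the area of that disc.
\end{proof}

\subsection{References with bounded snap}\label{sec:snap}

The worst references reverse the jerk abruptly, which requires large roll and pitch torques. To see how much this matters, let $E^*_\sigma$ be the value of~\eqref{eq:problem} when references must also satisfy $\|\ddot b\|\leq\sigma$.

\begin{theorem}\label{th:snap}
Let $\B=\{b_3>c\}$ and $\kappa=\mu=P=0$, with $\Lambda$ given by~\eqref{eq:half}. Suppose that $\Lambda^2\leq\pi\beta$ and $\sigma^2>j^4/(\varphi c^2)$. Then
\begin{equation*}
\frac{\Lambda^2}{\beta}-\frac{\Lambda j}{\sqrt{\sigma^2-j^4/(\varphi c^2)}}\leq E^*_\sigma\leq\left(\frac{\Lambda^2}{\beta}-\frac{\Lambda j}{\sigma+j^2/c}\right)_+ .
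\end{equation*}
In particular, $E^*_\sigma=\Lambda^2/\beta-\Lambda j/\sigma+O(\sigma^{-2})$ as $\sigma\to\infty$.
\end{theorem}

\begin{proof}
For the lower bound, take any convention and a controller with error $E<\pi$, and repeat the proof of Theorem~\ref{th:reduction}. Let $\gamma$ be the horizontal circle about the axis with radius $\rho=\sqrt\varphi\,c$ and height $c'>c$, traversed at speed $j$ in the direction of positive twist. Since $\B$ is simply connected, its twist rate $k$ is the same for all conventions, and $k\to\Lambda$ as $c'\to c$. After the slow initial transfer, the references used there satisfy $\|\ddot b\|^2\leq j^2\ddot s^2+j^4/\rho^2$. Put $\sigma_t:=(\sigma^2-j^4/\rho^2)^{1/2}$. For any $d>j/\sigma_t$, smoothing the uniform density on $[0,2d]$ gives a density $\chi$ with mean $d$ and $\|\dot\chi\|_{L^1}\leq\sigma_t/j$. By~\eqref{eq:smooth}, the snap bound holds. Then~\eqref{eq:quant} gives $E\geq k^2/\beta-kd$, and the lower bound follows.

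For the upper bound we use $C_1$. By~\eqref{eq:etadot},
\begin{equation*}
\dot\eta=-G(b)(b_1\dot b_2-b_2\dot b_1),\qquad G(b):=\frac{1}{\|b\|(\|b\|+b_3)} .
\end{equation*}
On $\B$ we have $\rho G\leq\Lambda/j$ and
\begin{equation*}
\|\nabla\ln G\|\leq\frac{1+\sec(\theta/2)}{\|b\|}\leq\frac2c .
\end{equation*}
The vector $\nabla\ln G$ is orthogonal to the azimuthal direction, and the product of two orthogonal components of $\dot b$ is at most $j^2/2$. Differentiating $\dot\eta$ thus gives
\begin{equation*}
|\dot\eta|\leq\Lambda,\qquad|\ddot\eta|\leq\Gamma:=\Lambda(\sigma/j+j/c).
\end{equation*}
If $\Gamma\leq\beta$, the choice $y=\eta$ has zero error. Otherwise we must approach the error $\bar E:=\Lambda^2(1/\beta-1/\Gamma)$. With $x:=y-\eta$, define
\begin{equation*}
U_\pm:=\frac{(\Lambda\pm\dot y)^2}{2\beta}-\frac{(\Lambda\pm\dot\eta)^2}{2\Gamma},\qquad V_\pm:=\pm x+U_\pm .
\end{equation*}
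For $\dot y,\dot\eta\in[-\Lambda,\Lambda]$, the inequalities $U_+\geq0$ and $U_-\geq0$ imply, after multiplying them and taking square roots, that
\begin{equation*}
2\bar E-U_+-U_-=\frac{\Lambda^2-\dot y^2}{\beta}-\frac{\Lambda^2-\dot\eta^2}{\Gamma}\geq0 .
\end{equation*}
By compactness, for each $\epsilon>0$ there is $\delta\in(0,\epsilon)$ such that $U_+,U_-\geq-\delta$ implies $U_++U_-\leq2\bar E+\epsilon$.

Start from $y=\dot y=0$ and apply $\ddot y=-\beta\,\mathrm{sat}((V_+-V_-)/\delta)$, where $\mathrm{sat}$ clips to $[-1,1]$ and the integrator for $\dot y$ is stopped at $\pm\Lambda$. This Lipschitz system, projected onto an interval, has a unique solution that depends causally on $\eta$. Consider the locally Lipschitz function $M:=\max\{V_+,V_-,x,-x\}$ at a time when $M>\bar E+\epsilon$.

Suppose that $M=V_+$, so that $U_+\geq0$. If $V_->M-\delta$, then $U_-=V_-+x>-\delta$. This would give $2M-\delta<U_++U_-\leq2\bar E+\epsilon$, which is false. Hence $V_+-V_-\geq\delta$, so $\ddot y=-\beta$ or $\dot y=-\Lambda$. In both cases
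\begin{equation*}
\dot V_+=(\Lambda+\dot y)(1+\ddot y/\beta)-(\Lambda+\dot\eta)(1+\ddot\eta/\Gamma)\leq0 .
\end{equation*}
If instead $M=x>V_+$, then $U_+<0$. Since $\Gamma>\beta$, this forces $\dot y<\dot\eta$, so $\dot x<0$. The other two cases are symmetric. Thus $\dot M\leq0$ almost everywhere on $\{M>\bar E+\epsilon\}$. Since $M(0)=\bar E/2$, we conclude that $|x|\leq M\leq\bar E+\epsilon$ at all times.
\end{proof}

\subsection{Overall control law}\label{sec:overall}

The law~\eqref{eq:filter} is a feedforward law. A small part of the torque suffices to correct an arbitrary initial yaw state. Let $P\geq0$, $A=\Lambda+\mu<\infty$ and $0<\epsilon<\beta-\kappa A$. Using $C^*$, let $y_d$ be the output of~\eqref{eq:filter} for $z=\eta+\bar\psi$, designed for the limit $\beta-\epsilon$. Denote the corresponding value of~\eqref{eq:Phi} by $\Phi_\epsilon(A)$. Put $y(t)=\psi(0)+\int_0^t\omega_3$, with any real representative of $\psi(0)$, and $x:=y-y_d$. The overall yaw law is
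\begin{equation}\label{eq:overall}
\tau_3=I_3\left(\ddot y_d+\kappa\dot y_d-\frac\epsilon2\tanh x-\frac\epsilon2\tanh\dot x\right).
\end{equation}

\begin{corollary}
Suppose that~\eqref{eq:exact} holds along a reference. Then~\eqref{eq:overall} obeys the torque limit, and for every initial heading and yaw rate,
\begin{equation*}
\limsup_{t\to\infty}\ \mathrm{dist}(\psi-\bar\psi,2\pi\mathbb{Z})\leq\Phi_\epsilon(A).
\end{equation*}
Moreover, $\Phi_\epsilon(A)\to\Phi(A)$ as $\epsilon\to0$.
\end{corollary}

\begin{proof}
The torque bound follows from~\eqref{eq:torque}. The closed loop is $\ddot x+\kappa\dot x=-\frac\epsilon2(\tanh x+\tanh\dot x)$. The radially unbounded function $V=\dot x^2+\epsilon\ln\cosh x$ satisfies $\dot V\leq-\epsilon\dot x\tanh\dot x$, so $x\to0$ by LaSalle's theorem. Now use~\eqref{eq:error}, the bound $|y_d-z|\leq\Phi_\epsilon(A)$, and the continuity of~\eqref{eq:Phi} in $\beta$.
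\end{proof}

For $C^*=C_1$, the rate needed in~\eqref{eq:torque} is
\begin{equation*}
\dot z=\dot{\bar\psi}-\frac{e_3^\top(r_3\times\dot r_3)}{1+e_3^\top r_3}.
\end{equation*}
The second term is the drift that the input transformation of~\cite{Kooijman2019} cancels instantaneously. Under a torque limit, it is optimal to cancel its weighted average over a window of length $D$.

\section{Examples}
\label{sec:examples}

Table~\ref{tab:values} evaluates~\eqref{eq:intro} for $j=30\,\mathrm{m/s^3}$, $c=5\,\mathrm{m/s^2}$ and $\beta=10\,\mathrm{rad/s^2}$. In the third row no controller without preview can guarantee any heading accuracy, although the vehicle never turns over. The first row allows the same tilts but keeps the vertical component of the thrust away from zero. The way in which the position loop is saturated thus has a large effect on the attainable heading accuracy.

\begin{table}[t]
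\centering
\caption{Least worst-case heading error for $\kappa=\mu=0$.}
\label{tab:values}
\begin{tabular}{lcccc}
\hline
Envelope & $\Lambda$ [1/s] & $P^*$ [s] & $P=0$ & $P\geq P^*$\\
\hline
$b_3>c$ & 1.80 & 0.18 & $18.6^\circ$ & $9.3^\circ$\\
Tilt, $\Theta=60^\circ$ & 3.46 & 0.35 & $68.8^\circ$ & $34.4^\circ$\\
Tilt, $\Theta=90^\circ$ & 6.00 & 0.60 & $180^\circ$ & $103.1^\circ$\\
Flips, $\Theta=15^\circ$ & 1.61 & 0.16 & $14.8^\circ$ & $7.4^\circ$\\
\hline
\end{tabular}
\end{table}

To compare conventions, we also need the error of one that is not optimal. For large $\beta$ it is governed by the peak twist rate.

\begin{proposition}\label{prop:fixed}
Let $\kappa=\mu=P=0$, and let $C$ be a smooth convention with $K(C)<\infty$. Then $\beta E(C)\to K(C)^2$ as $\beta\to\infty$.
\end{proposition}

\begin{proof}
Theorems~\ref{th:reduction} and~\ref{th:scalar} give $\beta E(C)\leq K(C)^2$. For the converse, fix $0<\epsilon<k<K(C)$. The twist is the integral of a smooth one-form. Hence there is a segment $\gamma(u)$, $|u|\leq\delta$, with $N(\dot\gamma)=1$, along which the twist $F(u)$ from $\gamma(0)$ satisfies $F'\geq k$.

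For large $\beta$, take a controller with error $E<2K(C)^2/\beta<\pi$, and let $E<E'<2K(C)^2/\beta$. Given a target of speed $k$, clip it to $[-k\delta,k\delta]$ and smooth it causally to obtain $\tilde z$. After a fixed transfer to $\gamma(0)$, use the reference $b=\gamma(F^{-1}(\tilde z))$, for which $\eta-\tilde z$ is constant. As in the proof of Theorem~\ref{th:reduction}, a sufficiently narrow smoothing yields a scalar controller with error at most $E'$ as long as no clipping has occurred.

Apply it to the ramp of slope $k$. By the mean value theorem, $\dot y(t_0)\geq k-\epsilon$ at some $t_0\in(0,2E'/\epsilon)$. Reverse the slope at $t_0$. Within a further time $(2k-\epsilon)/\beta$, the difference $y-z$ grows by at least $(2k-\epsilon)^2/(2\beta)$. Both durations are $O(1/\beta)$, so no clipping occurs for large $\beta$. Hence $\beta E'\geq(k-\epsilon/2)^2$. Since $E'$ can be taken arbitrarily close to $E(C)$, the claim follows on letting $\epsilon\to0$ and $k\to K(C)$.
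\end{proof}

Consider the envelope of~\eqref{eq:cone} with $\Theta<\pi/2$, and the convention $C_E$ of zero Euler yaw, in which $r_1$ is the unit vector along $e_2\times r_3$. Differentiating $e_2^\top r_1=0$ gives the twist rate $\omega_2\,e_2^\top r_3/e_2^\top r_2$, so $K(C_E)=(j/c)\tan\Theta$. For $\kappa=\mu=P=0$, Proposition~\ref{prop:fixed} yields
\begin{equation*}
\lim_{\beta\to\infty}\frac{E(C_E)}{E(C_1)}=\frac{\tan^2\Theta}{\tan^2(\Theta/2)}=(1+\sec\Theta)^2>4 .
\end{equation*}
In this limit the heading of~\cite{Kooijman2019} can be held more than four times as accurately as the heading measured from zero Euler yaw. The factor is nine for $\Theta=60^\circ$.

\section{Conclusion}
\label{sec:conclusion}

For an axisymmetric quadrotor that tracks jerk-limited position references exactly and is limited only in yaw torque, we found the least worst-case heading error over all continuous definitions of heading and all controllers with a given preview. The envelope and the jerk bound enter through a single isoperimetric constant, one definition is optimal for every torque limit, damping and preview, and a linear filter attains the optimum. For unequal transverse inertias and for limited snap we obtained only the two-sided bounds of Remark~\ref{rem:asym} and Theorem~\ref{th:snap}. The exact values in these cases remain open, as does the heading accuracy that can be gained by tolerating a position error.

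\end{document}
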